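# LOWER BOUNDS FOR KERNEL FUNCTION-BASED INTERIOR-POINT METHODS WITH FREE STEP SIZES IN CONVEX QUADRATIC SYMMETRIC CONE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, El Ghami and Steihaug obtained the iteration bound $O(\sqrt r\log r\log\frac r\varepsilon)$ for a large-update interior-point method based on a trigonometric kernel function with parameters $p$ and $u$. On every symmetric cone of large rank $r$ we construct convex quadratic problems on which this method, with any $p$ and any $u\le\frac14$, needs $\Omega(\min\{r,\sqrt r\log\frac r\varepsilon\})$ iterations for all $\varepsilon\le1$. This holds for arbitrary step sizes if the threshold $\tau$ is constant, and for arbitrary step sizes in $(0,1]$ if $\tau=O(r)$. In these regimes, and for $\log\frac r\varepsilon\le\sqrt r$, no line search gains more than the factor $\log r$. For a fixed update parameter $\theta>\frac12$, the result for constant $\tau$ extends to every kernel function with the usual quadratic growth term and a convex decreasing barrier term, however steep.

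*Mathematics Subject Classification.* 90C20, 90C33, 90C51.

*Key words and phrases.* Interior-point methods, convex quadratic optimization, symmetric cone, kernel function, large-update methods, lower bounds.

## 1. Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$ with the trace inner product, and let $\mathcal K$ be its cone of squares [7]. Convex quadratic symmetric cone optimization (CQSCO) deals with the pair

$$
(P)\quad \min\left\{\tfrac12\langle x,Q(x)\rangle+\langle c,x\rangle:\ \mathcal A(x)=b,\ x\in\mathcal K\right\},
$$

$$
(D)\quad \max\left\{-\tfrac12\langle x,Q(x)\rangle+b^Ty:\ \mathcal A^Ty+s=Q(x)+c,\ s\in\mathcal K\right\},
$$

where $Q$ is self-adjoint and positive semidefinite and $\mathcal A$ is surjective.

Peng, Roos and Terlaky [10] and Bai, El Ghami and Roos [4] improved the bounds for large-update interior-point methods (IPMs) in linear optimization (LO) by replacing the logarithmic barrier with steeper kernel functions. For CQSCO, Wang, El Ghami and Steihaug [12] proposed

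$$
\psi_{p,u}(t)=\frac{t^2-1}2-\log t-\int_1^t\frac{u^2\tan^{2p}h(z)}{2p(z+2u)^2}\,dz,\qquad h(t)=\frac{\pi u(1-t)}{t+2u},
\tag{1.1}
$$

with an integer $p\ge2$. For $p$ of order $\log r$ they derived the bound $O(\sqrt r\log r\log\frac r\varepsilon)$. The analysis uses a short default step size. It is natural to ask whether better step sizes, perhaps with a still steeper barrier term, could lower the factor $\sqrt r$.

The closest lower bounds known to us concern LO. Todd and Ye [11] showed that long-step methods with the classical Newton direction can need $\Omega(r^{1/3})$ iterations to reduce the duality gap by a constant factor. Deza, Nematollahi and Terlaky [6] and Mut and Terlaky [9] came close to the exponent $\frac12$ for methods that follow the central path closely. Allamigeon et al. [2, 3] proved exponential bounds for trajectories in wide neighborhoods, at extremely high accuracy. Arguments of the last kind cannot give a growing cost for halving the gap, because the segment between the $\mu$-center and the $\frac\mu2$-center lies in a wide neighborhood.

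Steep kernel functions with free step sizes raise a further difficulty. The iterates may come arbitrarily close to the boundary, where $-t\psi'(t)$ is unbounded. The next step, even a very short one, may then multiply a complementarity product by a huge factor. A lower bound has to survive such moves.

This paper gives lower bounds that do. They are listed in Table 1, where $\theta$ is the barrier update parameter and $\tau$ is the threshold. Standard and tame kernel functions are defined in Section 2. For $u\le\frac14$ the functions (1.1) are tame uniformly in $p$. For $u>\frac14$ they cease to be kernel functions when $p$ is large (Remark 2.4).

| Kernel functions and parameters | Step sizes | Inner iterations | Theorem |
|---|---|---|---|
| standard; tame, or $\theta>\frac12$, or $\tau\ge r$ | arbitrary | $\Omega(\sqrt r)$ to halve the gap | 3.4 |
| standard; tame or $\theta>\frac12$; $\tau=O(1)$ | arbitrary | $\Omega(\min\{r,\sqrt r\log\frac r\varepsilon\})$ | 3.5 |
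| (1.1) with $u\le\frac14$; any $\theta$; $\tau=O(r)$ | in $(0,1]$ | $\Omega(\min\{r,\sqrt r\log\frac r\varepsilon\})$ | 3.7 |

Table 1. Lower bounds proved in this paper. In the first two rows $\theta$ is fixed.

Our problems use the triangular matrix with which Murty [8] proved exponential bounds for pivoting methods. They also use many identical coordinates, in the spirit of the repeated constraints of [6]. These coordinates drive a chain of constraints that block the iterates one after another. The algorithm can do what it likes with a constraint that it has reached. By triangularity, this has no effect on the constraints still ahead. The quadratic term is essential to the construction, since the complementarity matrix of an LO problem is skew-symmetric.

Section 2 describes the algorithm and the kernel functions. Section 3 contains the construction and the lower bounds, and Section 4 says what remains open.

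## 2. Preliminaries

### 2.1. The generic algorithm

For a strictly feasible point and $\mu>0$, let $v$ be the Nesterov–Todd scaled point and $\Psi(v)=\operatorname{tr}\psi(v)$. The search direction is the unique direction that preserves the linear equations of $(P)$ and $(D)$ and whose scaled components satisfy $d_x+d_s=-\psi'(v)$ [12, (3.13)]. On the orthant this condition reads

$$
\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=-\frac{\psi'(v_i)}{v_i},\qquad v_i=\sqrt{\frac{x_is_i}\mu}.
\tag{2.1}
$$

We study the algorithm of [12, Figure 1], with $\tau\ge1$ and $0<\theta<1$, but leave the step size free.

> Start at the $1$-center, where $x\circ s=e$, with $\mu=1$.
> **While** $r\mu\ge\varepsilon$:
>   set $\mu:=(1-\theta)\mu$;
>   **while** $\Psi(v)>\tau$: choose $\alpha>0$ and set $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.

*Arbitrary step sizes* means that the only requirement on $\alpha$ is strict feasibility of the new point. In particular, $\Psi$ need not decrease, and the step sizes may be planned with full knowledge of the problem. We write $\beta=(1-\theta)^{-1/2}$ and $[t]_+=\max\{t,0\}$.

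**Lemma 2.1.** *For every problem over $\mathbf R^r_+$ and every symmetric cone $\mathcal K$ of rank $r$, there is a problem over $\mathcal K$ on which the algorithm has the same runs.*

*Proof.* Fix a Jordan frame $e_1,\dots,e_r$ and put $Jx=(\langle x,e_i\rangle)_{i=1}^r$. Replace $\mathcal A,Q,c$ by $\mathcal AJ,\ J^TQJ,\ J^Tc$. On the span of the frame, the Jordan product, the scaling and $\psi'$ act componentwise. Hence $J^T$ maps the $1$-center to the $1$-center, and it maps the direction (2.1) to a solution of the system defining the direction over $\mathcal K$. That solution is unique. Strict feasibility, $\Psi$ and the duality gap are preserved. □

From now on we work on the orthant.

### 2.2. Properties of the kernel functions

**Definition 2.2.** A function $\psi\in C^1(0,\infty)$ with $\psi(1)=0$ is *standard* if

$$
\psi'(t)\le t-1\quad(0<t\le1),\qquad t-1\le\psi'(t)\le t\quad(t\ge1).
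$$

For $H\ge1$, a standard function is *$H$-tame* if $|\psi'|\le H$ on $[\frac23,1]$.

Integration shows that a standard function satisfies

$$
\psi(t)\ge\tfrac12(t-1)^2\quad(t>0),\qquad \psi(t)\le\tfrac12(t^2-1)\quad(t\ge1).
\tag{2.2}
$$

Every kernel function $\psi(t)=\frac{t^2-1}2+\psi_b(t)$ with $\psi(1)=\psi'(1)=0$ and $\psi_b$ convex and decreasing is standard. Each single standard function is $H$-tame for some $H$. Tameness places no upper bound on the steepness below $\frac23$.

**Lemma 2.3.** *Let $0<u\le\frac14$ and $p\ge2$. Then $\psi=\psi_{p,u}$ is standard and $2$-tame, $\psi'(t)/t$ is increasing on $[1,\infty)$, and*

$$
1-t^2\le-t\psi'(t)\le2[1-t^2]_+,\qquad t\ge\tfrac14.
\tag{2.3}
$$

*Proof.* See the Appendix. □

**Remark 2.4.** In [12] the parameter $u$ may be as large as $u^*\approx0.4275$. Suppose $\frac14<u\le u^*$. Then $|\tan h(t)|>1$ for $t>6u/(4u-1)$, so for each such $t$, (1.1) gives $\psi_{p,u}(t)\to-\infty$ as $p\to\infty$. The inequality $\psi''>1$ of [12, Lemma 2.7] therefore fails for large $p$. Thus $u\le\frac14$ is the relevant range when $p$ grows with $r$.

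## 3. Lower bounds for kernel function-based IPMs

### 3.1. Construction of the problems

Let $L\ge100$, let $n$ be large compared with $L$, and put

$$
m=\lfloor n/L\rfloor,\qquad q_j=4\sqrt n\,(1+n^{-1/2})^{j-m}\quad(1\le j\le m).
$$

Consider the linear complementarity problem in $\bar x=(\xi,x)\in\mathbf R^n\times\mathbf R^m$ whose complementary vector is $\bar s=(\xi,s)$, where

$$
s_j=x_j+2\sum_{i<j}x_i+\frac2{\sqrt n}\sum_{i=1}^n\xi_i-q_j.
\tag{3.1}
$$

Write $\bar s=M\bar x-\bar q$. The matrix $M$ is lower triangular, and its $x$-block is Murty's matrix. It is monotone, because

$$
\bar x^TM\bar x=\|\xi\|^2+\frac2{\sqrt n}\sum_i\xi_i\sum_jx_j+\Big(\sum_jx_j\Big)^2\ge\Big(\frac1{\sqrt n}\sum_i\xi_i+\sum_jx_j\Big)^2 .
$$

Hence the associated quadratic program [5],

$$
\min\{\bar x^TM\bar x-\bar q^T\bar x:\ M\bar x-\bar x'=\bar q,\ (\bar x,\bar x')\ge0\},
\tag{3.2}
$$

is convex and has the form $(P)$. With the multiplier $y=\bar x$, the primal vector is $(\bar x,\bar s)$ and the dual slack is $(\bar s,\bar x)$.

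The algorithm preserves this symmetry. Indeed, let $\Delta\bar x$ and $\Delta\bar s=M\Delta\bar x$ solve (2.1) for the pair $(\bar x,\bar s)$, which is a triangular system with positive diagonal. Then $(\Delta\bar x,\Delta\bar s)$, $\Delta y=\Delta\bar x$ and $(\Delta\bar s,\Delta\bar x)$ satisfy all equations for the search direction of (3.2).

For a positive integer $G$, define $\mathcal P(r,G,L)$ as follows. Put $n=\lfloor r/(4G)\rfloor$ and take $G$ independent copies of (3.2). Then add separate variables $\xi\ge0$, each with objective $\frac12\xi^2$, until there are $r$ variables.

At the $1$-center every $\xi$-variable equals $1$, and the equations $x_js_j=1$ determine positive $x_1,\dots,x_m$ successively. In particular, the problem is strictly feasible. By (2.1), the $G$ copies stay identical during any run, and all $\xi$-variables have a common value $a>0$. So a point is described by $a$ and the pairs $(x_j,s_j)$, $j\le m$. We put

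$$
w_j=x_js_j,\qquad v_j=\sqrt{w_j/\mu},\qquad \nu=a/\sqrt\mu,\qquad a_{\min}=q_1/\sqrt n .
$$

Each $w_j$ occurs $2G$ times among the $r$ complementarity products. The remaining products, at least $\frac34r$ of them, equal $a^2$. For large $n$,

$$
\log(1/a_{\min})\ge\sqrt n/(2L).
\tag{3.3}
$$

From (3.1) we obtain

$$
s_j\ge2\sqrt n\,a-q_j,\qquad s_j-s_{j+1}=\frac{q_j}{\sqrt n}-x_j-x_{j+1}.
\tag{3.4}
$$

### 3.2. Analysis of the steps

Call an index $k\in\{1,\dots,m\}$ *good* at a strictly feasible point if $s_j\ge La$ and $w_j\le6a^2$ for all $j\le k$.

**Lemma 3.1.** *Let $k$ be good and put $\ell_j=\min\{\sqrt n,\ L+\frac12(k-j)\}$. Then*

(i) *$s_j\ge\ell_ja$ for $j\le k$, and $\sum_{j\le k}\ell_j^{-2}\le4/L$;*

(ii) *$\sum_{j\le k}x_j/s_j\le24/L$ and $\sum_{j\le k}x_j\le12\sqrt n\,a/L$;*

(iii) *$q_k\le3\sqrt n\,a$, and $s_k\le s_{k+1}+3a$ if $k<m$.*

*Proof.* For $j\le k$ we have $x_j\le6a/L\le a/4$. If $q_j\le\sqrt n\,a$, then (3.4) gives $s_j\ge\sqrt n\,a$. Otherwise it gives $s_i-s_{i+1}\ge a/2$ for $j\le i<k$. In both cases $s_j\ge\ell_ja$. Moreover,

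$$
\sum_{j\le k}\ell_j^{-2}\le\frac mn+\sum_{i\ge0}\Big(L+\frac i2\Big)^{-2}\le\frac1L+\frac1{L^2}+\frac2L\le\frac4L .
$$

This proves (i). Part (ii) follows from $x_j/s_j\le6\ell_j^{-2}$, from $x_j\le6a/\ell_j$, and from the Cauchy–Schwarz bound $\sum_{j\le k}\ell_j^{-1}\le\sqrt{4m/L}\le2\sqrt n/L$.

Finally, $s_k>0$ implies $q_k\le2\sqrt n\,a+2\sum_{j\le k}x_j\le3\sqrt n\,a$. The last claim now follows from (3.4). □

A *step* is any move between two strictly feasible points of the form described above. We mark new values by a superscript $+$ and define $\delta$, $d_j$ and $g_j$ by

$$
a^+=(1-\delta)a,\qquad d_0=2\sqrt n\,\delta a,\qquad d_j=s_j-s_j^+,\qquad g_j=\frac{x_j^+-x_j}{x_j}+\frac{s_j^+-s_j}{s_j}.
$$

By the definition of $g_j$ and the arithmetic-geometric mean inequality,

$$
x_j^+=x_j\Big(1+g_j+\frac{d_j}{s_j}\Big),\qquad w_j^+\le w_j\Big(1+\frac{g_j}2\Big)^2.
\tag{3.5}
$$

For an inner iteration of the algorithm, (2.1) gives

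$$
\delta=\frac{\alpha\psi'(\nu)}{2\nu},\qquad g_j=-\frac{\alpha\psi'(v_j)}{v_j}.
\tag{3.6}
$$

The next lemma shows that a decrease of $a$ passes along the chain with little loss. The single condition $s_k^+>0$ therefore limits the whole step. Nothing is assumed about the indices $j>k$.

**Lemma 3.2.** *Consider a step with $\delta\ge0$ from a point at which $k$ is good. Put $\sigma=\sum_{j\le k}x_j[g_j]_+$. Then*

$$
\Big(1-\frac{48}L\Big)d_0-2\sigma\ \le\ d_j\ \le\ \frac{s_k+2\sigma}{1-48/L},\qquad0\le j\le k.
$$

*Proof.* Let $\rho_j=x_j/s_j$, and set $\rho_0=0$ and $x_0g_0=0$. By (3.5), $x_j^+-x_j=x_jg_j+\rho_jd_j$. Taking increments in (3.1) for $j=1$, and in the equation of (3.4) for $j>1$, we get

$$
(1+\rho_j)d_j=(1-\rho_{j-1})d_{j-1}-x_jg_j-x_{j-1}g_{j-1}.
$$

Hence, for $0\le i\le j\le k$,

$$
d_j\ge T_{ij}d_i-2\sigma,\qquad T_{ij}=\prod_{l=i+1}^j\frac{1-\rho_{l-1}}{1+\rho_l}.
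$$

Lemma 3.1(ii) gives $1-48/L\le T_{ij}\le1$. Taking $i=0$ proves the lower bound. Taking $j=k$ and using $d_k<s_k$ proves the upper bound for $d_i$. □

A product $w_j$ shrinks as the iterates approach the constraint $s_j\ge0$. We control this loss through a shifted product $x_j(s_j+A)$ and the inequality

$$
(s+d)(s+A-d)=s(s+A)+d(A-d)\ge s(s+A),\qquad0\le d\le A.
\tag{3.7}
$$

It will show that a constraint still has about half of its product when it begins to block.

**Proposition 3.3.** *For $0<\lambda<\frac12$ and $\Gamma\ge1$ there are $L\ge100$, $\eta_0\in(0,\frac1{10}]$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\eta\le\eta_0$. Start from a point with $a=a_0\in[a_{\min},\frac54]$ and $0<\underline w\le w_j\le2a_0^2$ for all $j$. Suppose that, until $a$ first falls below $(1-\eta)a_0$, every step satisfies*

$$
\delta\ge0,\qquad\text{and}\qquad|g_j|\le\Gamma\delta\ \text{ whenever }\ w_j\ge\lambda\underline w.
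\tag{3.8}
$$

*Then at least $\eta\sqrt n/(2L)$ steps are needed to reach $a<(1-\eta)a_0$.*

*Proof.* Fix $\lambda'\in(\lambda,\frac12)$. Choose $\eta_0\le\frac1{10}$ with

$$
(1-\eta_0)^{2\Gamma}\ge\lambda/\lambda',\qquad(1-\eta_0)^{\Gamma+2}\ge\tfrac13 .
$$

Since $1/\lambda'-1>1$, we can choose $L\ge100$ so large that

$$
\frac{48+12\Gamma}L\le\frac12,\qquad\frac{(L+3)(1+24\Gamma/L)}{1-48/L}\le\Big(\frac1{\lambda'}-1\Big)L.
\tag{3.9}
$$

Put $A=(1/\lambda'-1)La_0$. We claim that, as long as $a\ge(1-\eta)a_0$, there is an index $k$ such that $s_k\le(L+3)a_0$ and, for all $j\le k$,

$$
s_j\ge La_0,\qquad x_j(s_j+A)\ge\underline w\Big(\frac a{a_0}\Big)^{2\Gamma},\qquad w_j\le2a_0^2\Big(\frac{a_0}a\Big)^{\Gamma}.
\tag{3.10}
$$

Since $a\le a_0$, the choice of $\eta_0$ shows that any $k$ satisfying (3.10) is good. Also, (3.4) gives $s_1\ge0.8\sqrt n\,a_0\ge La_0$ throughout, if $n_0$ is large.

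At the start, let $k$ be the largest index with $s_1,\dots,s_k\ge La_0$. Then (3.10) holds. Lemma 3.1(iii) gives $q_k<4\sqrt n=q_m$. Thus $k<m$ and $s_k\le(L+3)a_0$.

Now assume the claim before a step. For $j\le k$,

$$
w_j\ge\frac{s_j}{s_j+A}\,\underline w\,(1-\eta)^{2\Gamma}\ge\lambda'\underline w\,(1-\eta)^{2\Gamma}\ge\lambda\underline w,
$$

so $|g_j|\le\Gamma\delta$. Lemma 3.1(ii) yields $\sigma\le6\Gamma d_0/L$. By Lemma 3.2 and (3.9), $d_j\ge d_0/2\ge0$ for $j\le k$. In particular $d_0\le2d_k<2s_k$, and therefore

$$
\delta\le\frac{(L+3)a_0}{\sqrt n\,a}\le\frac{2L}{\sqrt n}.
\tag{3.11}
$$

We also obtain $2\sigma\le24\Gamma s_k/L$. The upper bound of Lemma 3.2 and (3.9) now give $d_j\le A$ for $j\le k$.

For large $n_0$ we have $\Gamma\delta\le\frac12$, and then $1-\Gamma\delta\ge(1-\delta)^{2\Gamma}$. By (3.5) and (3.7),

$$
x_j^+(s_j^++A)\ge(1-\Gamma\delta)\,x_j\Big(1+\frac{d_j}{s_j}\Big)(s_j+A-d_j)\ge(1-\delta)^{2\Gamma}x_j(s_j+A).
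$$

Likewise $w_j^+\le e^{\Gamma\delta}w_j\le(1-\delta)^{-\Gamma}w_j$. So the last two inequalities in (3.10) persist for $j\le k$.

If $a^+\ge(1-\eta)a_0$, let $k^+\le k$ be the largest index with $s_1^+,\dots,s_{k^+}^+\ge La_0$. If $k^+=k$, then $s_k^+\le s_k\le(L+3)a_0$. If $k^+<k$, then $s^+_{k^++1}<La_0$, and Lemma 3.1(iii) gives $s^+_{k^+}\le(L+3)a_0$. This proves the claim.

Thus (3.11) holds for every step under consideration. Reaching $a<(1-\eta)a_0$ requires the sum of the values of $\delta$ to exceed $\eta$, and the proposition follows. □

### 3.3. Complexity of the kernel function-based IPMs

In the theorems below the problem does not depend on the kernel function, the step sizes or $\varepsilon$. The kernel function may depend on $r$. It may also be changed during the run, within the stated class.

We first verify (3.8) for the algorithm. Put $\Gamma=3H/(1-\beta^{-1/2})$, with $H=1$ when tameness is not assumed. Let $\psi$ be standard and $\nu\ge\sqrt\beta$. By (3.6), $\delta\ge\frac\alpha2(1-\beta^{-1/2})>0$. Moreover $|g_j|\le\alpha$ if $v_j\ge1$. If $\psi$ is $H$-tame, then $|g_j|\le\frac32H\alpha$ for $v_j\ge\frac23$. Hence, for $\nu\ge\sqrt\beta$,

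$$
|g_j|\le\Gamma\delta\quad\text{if } v_j\ge1,\ \text{ or if } v_j\ge\tfrac23\text{ and }\psi\text{ is }H\text{-tame}.
\tag{3.12}
$$

**Theorem 3.4.** *Fix $\theta\in(0,1)$ and $H\ge1$. Let the kernel functions be standard, and assume one of the following:*

(a) *they are $H$-tame;*  (b) *$\theta>\frac12$;*  (c) *$\tau\ge r$.*

*There are $\kappa>0$ and $r_0$, depending only on $\theta$ and $H$, with the following property. Over every symmetric cone of rank $r\ge r_0$ there is a CQSCO problem on which the algorithm, with arbitrary step sizes, needs at least $\kappa\sqrt r$ inner iterations to halve the duality gap.*

*Proof.* Every inner iteration has $\mu\le1-\theta$. In case (c), the first one requires $r\psi(\mu^{-1/2})>r$, so by (2.2) all of them have $\mu<\frac13$.

Let $\lambda$ be $\frac49$, $1-\theta$ and $\frac13$ in the three cases, respectively. Then $w_j\ge\lambda$ implies $v_j\ge\frac23$ in case (a), and $v_j\ge1$ in cases (b) and (c). Take $L$ and $\eta_0$ from Proposition 3.3, choose $\eta\le\eta_0$ with $1-\eta\ge\beta^{-1/2}$, and use $\mathcal P(r,1,L)$.

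While $a\ge1-\eta$ we have $\nu\ge\sqrt\beta$, so (3.12) gives (3.8) with $a_0=\underline w=1$. During this time the gap is at least $\frac34r(1-\eta)^2>\frac r2$, whereas the initial gap is $r$. Proposition 3.3 and Lemma 2.1 complete the proof. □

When $\tau$ is small, each outer iteration restores the hypotheses of Proposition 3.3, and the cost is paid again.

**Theorem 3.5.** *Fix $\theta\in(0,1)$ and $H\ge1$. Let the kernel functions be standard, and assume that they are $H$-tame or that $\theta>\frac12$. There are $\kappa>0$ and $r_0$, depending only on $\theta$ and $H$, with the following property. For $\tau\ge1$ and every symmetric cone of rank $r\ge r_0\tau$, there is a CQSCO problem over this cone on which the algorithm, with arbitrary step sizes and any $\varepsilon\in(0,1]$, performs at least*

$$
\kappa\min\Big\{\frac r\tau,\ \sqrt{\frac r\tau}\,\log\frac r\varepsilon\Big\}
$$

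*inner iterations.*

*Proof.* Choose $\zeta\in(0,\frac16]$ with $1+\zeta<\sqrt\beta<(1-\zeta)\beta$. In the tame case put $\lambda=\frac49$. Otherwise $\beta^2>2$, and we take $\zeta$ so small that $\lambda:=((1-\zeta)\beta)^{-2}<\frac12$. Take $L$ and $\eta_0$ from Proposition 3.3, and choose $\eta\le\eta_0$ with $(1-\eta)(1-\zeta)\beta\ge\sqrt\beta$. We use $\mathcal P(r,G,L)$ with $G=\lceil\tau/\zeta^2\rceil$, so that $n=\Theta(r/\tau)$.

Every entry of $v$ occurs at least $2G$ times. By (2.2), $\Psi(v)\le\tau$ therefore forces all entries into $[1-\zeta,1+\zeta]$. Just after the $i$-th update of $\mu$, they lie in $[(1-\zeta)\beta,(1+\zeta)\beta]$. The current value $a_0$ of $a$ and the products then satisfy

$$
(1-\zeta)\beta^{1-i}\le a_0\le\tfrac54,\qquad\underline w:=(1-\zeta)^2\beta^2\mu\le w_j\le2a_0^2 .
$$

While $a\ge(1-\eta)a_0$ we have $\nu\ge\sqrt\beta>1+\zeta$. So the inner loop cannot stop, and (3.12) gives (3.8). By Proposition 3.3, the $i$-th outer iteration contains at least $\eta\sqrt n/(2L)$ inner iterations, provided that $(1-\zeta)\beta^{1-i}\ge a_{\min}$.

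By (3.3), for large $n$ this proviso holds for at least the first $\sqrt n/(3L\log\beta)$ values of $i$. A terminating run has at least $\log(r/\varepsilon)/(2\log\beta)$ outer iterations. Multiplying the smaller of these two numbers by $\eta\sqrt n/(2L)$ and applying Lemma 2.1 proves the theorem. □

**Remark 3.6.** Proposition 3.3 is not tied to kernel functions. Consider steps of the type introduced by Ai and Zhang [1], in which the linearized change of each product $w$ is $-\alpha_1[w-T]_++\alpha_2[T-w]_+$. Start at the $1$-center and suppose that the target satisfies $T\le\frac14$ throughout. Then (3.8) holds with $\lambda=\frac14$ and $\Gamma=4$. So halving the gap takes $\Omega(\sqrt r)$ steps for every choice of the pairs $\alpha_1,\alpha_2\ge0$.

For $\tau$ of order $r$, the test $\Psi(v)\le\tau$ says little about individual products. For the kernel functions (1.1) we can instead follow the shifted products through the whole run.

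**Theorem 3.7.** *There is an absolute constant $\kappa>0$ with the following property. Let $\gamma\ge1$ and $r\ge r_0(\gamma)$. Over every symmetric cone of rank $r$ there is a CQSCO problem on which the algorithm performs at least*

$$
\kappa\min\Big\{r,\ \sqrt r\,\log\frac r\varepsilon\Big\}
$$

*inner iterations, for all kernel functions (1.1) with $p\ge2$ and $0<u\le\frac14$, all $\theta\in(0,1)$, $1\le\tau\le\gamma r$ and $\varepsilon\in(0,1]$, and all strictly feasible step sizes in $(0,1]$.*

*Proof.* We use $\mathcal P(r,1,L)$ with $L=2000$, and write $W_j=w_j/\mu$ and $A=5La$.

If $\nu\ge1$, then (2.3) and (3.6) give $0\le\delta\le\alpha/2$ and $\nu^+\ge\frac12(\nu+\nu^{-1})\ge1$. Hence $\mu\le a^2$ throughout, and $a$ never increases.

We maintain an index $k$. Initially it is the largest index with $s_1,\dots,s_k\ge La$. After each step it is replaced by the largest such index that does not exceed its old value. This index exists while $a\ge a_{\min}$, because then $s_1\ge\sqrt n\,a\ge La$. We claim that, while $a\ge a_{\min}$,

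$$
w_j\le6a^2\ \text{ and }\ x_j(s_j+A)\ge\mu\quad(j\le k),\qquad s_k\le3La.
\tag{3.13}
$$

At the start $w_j=a=\mu=1$, and Lemma 3.1(iii) gives $k<m$ and $s_k\le(L+3)a$. Updates of $\mu$ preserve (3.13). So we consider an inner iteration from a point satisfying (3.13), and we let $j\le k$.

- **Step 1**: *Bound the length of the step.*

By (3.13), $W_j\ge s_j/(s_j+A)\ge\frac16$. Thus (2.3) applies and gives

$$
\alpha(1-W_j)\le W_jg_j\le2\alpha[1-W_j]_+\le2\alpha A/s_j.
\tag{3.14}
$$

Since $x_jg_j=\mu W_jg_j/s_j$, Lemma 3.1(i) yields $\sigma\le2\alpha\mu A\sum_{j\le k}s_j^{-2}\le40\alpha a$. By Lemma 3.2,

$$
-80\alpha a\le d_j\le4La\quad(0\le j\le k),\qquad\delta\le2L/\sqrt n.
\tag{3.15}
$$

- **Step 2**: *Bound the shifted products from below.*

If $d_j\ge0$, then $W_jd_j/s_j\ge d_j/(s_j+A)$.

If $d_j<0$, then Lemma 3.2 shows that $d_0\le100\alpha a$. On the other hand $d_0\ge\sqrt n\,\alpha a(1-1/\nu)$ by (3.6). So $W_j\le6\nu^2\le7$ for large $n$. Using $s_j+A\le6s_j$ we get

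$$
\frac{W_j|d_j|}{s_j}\le\frac{3360\,\alpha a}{s_j+A}\le\frac{\alpha A/2}{s_j+A}.
$$

Next, (3.14) and $\alpha\le1$ give

$$
W_j(1+g_j)\ge(1-\alpha)W_j+\alpha\ge\frac{s_j+\alpha A}{s_j+A}.
$$

Put $\tilde d=[d_j]_++\delta A$. Since $\delta\le\alpha/2$, (3.5) yields in both cases

$$
\frac{x_j^+s_j}\mu=W_j(1+g_j)+\frac{W_jd_j}{s_j}\ge\frac{s_j+\tilde d}{s_j+A}.
$$

By (3.15), $0\le\tilde d\le A$ for large $n$. Also $s_j^++A^+\ge s_j+A-\tilde d$. Hence (3.7) gives $x_j^+(s_j^++A^+)\ge\mu$.

- **Step 3**: *Bound the products from above.*

We use (3.5), where $1+g_j/2>0$ by feasibility. If $W_j\ge\nu^2$, the monotonicity of $\psi'(t)/t$ gives $g_j\le-2\delta$, so $w_j/a^2$ does not increase. If $1\le W_j<\nu^2$, then $g_j\le0$ and $w_j^+\le w_j\le a^2\le4(a^+)^2$. If $W_j<1$, then $1+g_j/2\le1/W_j$ by (3.14), so

$$
w_j^+\le\mu/W_j\le\mu(1+A/s_j)\le6\mu\le6(a^+)^2.
\tag{3.16}
$$

Thus $w_j^+\le6(a^+)^2$ in all cases, and $w_j$ can increase only in the last case.

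- **Step 4**: *Bound $s_k$ at the new point.*

We now drop the superscript $+$ and assume $a\ge a_{\min}$. The new index $k$ is good by Step 3. If it has just decreased, Lemma 3.1(iii) gives $s_k\le(L+3)a$.

Otherwise, mark by $*$ the moment at which $k$ took its present value, so that $s_k^*\le(L+3)a^*$. The numbers $\ell_j$ of Lemma 3.1 have not changed since then. By (3.16) and (3.13),

$$
w_j\le\max\{w_j^*,\ \mu^*(1+5L/\ell_j)\},\qquad w_j^*\ge\mu^*(1-5L/\ell_j).
$$

Hence $w_j-w_j^*\le10L(a^*)^2/\ell_j$.

Put $z_j=x_j+s_j$, $z_0=2\sqrt n\,a$ and $q_0=0$. By (3.1), for $1\le j\le k$,

$$
s_j-x_j=z_{j-1}-(q_j-q_{j-1}),\qquad z_j=\sqrt{(s_j-x_j)^2+4w_j},
$$

and $s_j-x_j>0$ because $k$ is good. The function $\sqrt{t^2+4w}$ is increasing and $1$-Lipschitz in $t>0$, and concave in $w$. Therefore

$$
[z_j-z_j^*]_+\le[z_{j-1}-z_{j-1}^*]_++\frac{2[w_j-w_j^*]_+}{z_j^*}\le[z_{j-1}-z_{j-1}^*]_++\frac{20La^*}{\ell_j^2}.
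$$

Since $z_0\le z_0^*$, summation gives $s_k\le z_k\le z_k^*+80a^*\le(L+84)a^*$. By Lemma 3.1(iii) and (3.4),

$$
3\sqrt n\,a\ge q_k\ge2\sqrt n\,a^*-s_k^*,
$$

so $a^*\le2a$ for large $n$. Thus $s_k\le3La$, and (3.13) is proved.

- **Step 5**: *Count the iterations.*

By (3.15), each inner iteration that starts with $a\ge a_{\min}$ increases $\log(1/a)$ by at most $3L/\sqrt n$. At termination $r\mu<\varepsilon$ and $\frac38r(\nu-1)^2\le\Psi(v)\le\gamma r$. Hence $a^2\le(1+2\sqrt\gamma)^2\varepsilon/r$, which gives $\log(1/a)\ge\frac14\log\frac r\varepsilon$ for $r\ge r_0(\gamma)$. By (3.3), the number of inner iterations is at least

$$
\frac{\sqrt n}{3L}\min\Big\{\frac{\sqrt n}{2L},\ \frac14\log\frac r\varepsilon\Big\}.
$$

Since $n=\lfloor r/4\rfloor$, Lemma 2.1 completes the proof. □

## 4. Conclusions and remarks

For $re^{-\sqrt r}\le\varepsilon\le1$ and $u\le\frac14$, the bound $O(\sqrt r\log r\log\frac r\varepsilon)$ of [12] can be improved by at most the factor $\log r$. This is true on every symmetric cone of large rank and for every choice of $p$. It covers all step sizes if $\tau=O(1)$, and all step sizes up to one if $\tau=O(r)$. Proposition 3.3 identifies the obstacle: a method that gives no special treatment to a product until it has lost more than half of its value reacts too late.

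Several cases are not settled here.

- We do not decide whether the factor $\log r$ is needed.
- Our lower bounds stop growing when $\log\frac r\varepsilon$ exceeds $\sqrt r$.
- For $\tau=\Theta(r)$ and unbounded step sizes, we bound only the cost of the first halving of the gap.
- For $\theta\le\frac12$ and $\tau<r$, families of kernel functions that are not uniformly tame are not covered.
- The construction needs $Q\ne0$, so it gives no bound for LO.

## References

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP,* SIAM J. Optim. **16** (2005), 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial,* SIAM J. Appl. Algebra Geom. **2** (2018), 140–178.

[3] X. Allamigeon, S. Gaubert and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial,* arXiv:2201.02186, 2022.

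[4] Y. Q. Bai, M. El Ghami and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization,* SIAM J. Optim. **15** (2004), 101–128.

[5] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem,* Academic Press, Boston, 1992.

[6] A. Deza, E. Nematollahi and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds,* Math. Program. **113** (2008), 1–14.

[7] J. Faraut and A. Korányi, *Analysis on Symmetric Cones,* Oxford University Press, New York, 1994.

[8] K. G. Murty, *Computational complexity of complementary pivot methods,* Math. Program. Study **7** (1978), 61–73.

[9] M. Mut and T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes,* Technical report, Lehigh University, 2014.

[10] J. Peng, C. Roos and T. Terlaky, *Self-regular functions and new search directions for linear and semidefinite optimization,* Math. Program. **93** (2002), 129–171.

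[11] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms,* Ann. Oper. Res. **62** (1996), 233–252.

[12] G. Q. Wang, M. El Ghami and T. Steihaug, *A new parametric kernel function with trigonometric barrier term for convex quadratic symmetric cone optimization,* Appl. Anal. Optim. **1** (2017), 19–44.

## Appendix. Proof of Lemma 2.3

Write $\psi'(t)=t-1/t-\varphi(t)$, where

$$
\varphi(t)=\frac{u^2\tan^{2p}h(t)}{2p(t+2u)^2}\ge0.
$$

This gives the first inequality in (2.3). It also gives $\psi'(t)\le t$ for all $t>0$, and $\psi'(t)\le t-1$ for $t\le1$.

We have $h'(t)=-\pi u(1+2u)/(t+2u)^2<0$. Moreover $h(\frac14)=3\pi u/(1+8u)\le\frac\pi4$ and $h(t)>-\pi u\ge-\frac\pi4$. Hence $|\tan h(t)|\le1$ for $t\ge\frac14$.

**Case 1:** $\frac14\le t\le1$. By convexity of the tangent on $[0,\frac\pi4]$,

$$
0\le\tan h(t)\le\frac4\pi h(t)\le2(1-t).
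$$

Since $u^2/(2p(t+2u)^2)\le\frac18$, we get $t\varphi(t)\le\frac14(1-t)\le1-t^2$. This is the second inequality in (2.3). On $[\frac23,1]$ it gives $|\psi'(t)|\le2(1-t^2)/t\le2$.

**Case 2:** $t\ge1$. Differentiating $\varphi$ and dropping a nonpositive term, we obtain

$$
\varphi'(t)\le\frac{\pi u^3(1+2u)}{(t+2u)^4}\,|\tan h(t)|^{2p-1}\sec^2h(t)\le\frac{2\pi u^3(1+2u)}{t^4}\le\frac1{t^2}.
$$

Since $\varphi(1)=0$, it follows that $\varphi(t)\le1-1/t$, that is, $\psi'(t)\ge t-1$. This also gives the second inequality in (2.3) for $t\ge1$. Finally,

$$
\Big(\frac{\psi'(t)}t\Big)'=\frac2{t^3}-\frac{\varphi'(t)}t+\frac{\varphi(t)}{t^2}>0 .
$$

All assertions of the lemma follow. □
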